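# The minimax trade-off between regret and labels in selective sampling of noisy linear classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study selective sampling on an i.i.d. stream in $\mathbb R^d$ under linear label noise and the Mammen-Tsybakov condition with exponent $\alpha$. Given the smallest eigenvalue $\lambda$ of the instance correlation matrix, Cavallanti, Cesa-Bianchi and Gentile (2011) obtained regret $\widetilde O(n^{2/(3+\alpha)})$ with $\widetilde O(n^{2/(2+\alpha)})$ labels. Later work lowered the regret to $\widetilde O(n^{1/(2+\alpha)})$. We determine the minimax regret as a function of the horizon, the label budget, $d$, $\lambda$ and the noise parameters. Outside a small-sample regime our upper and lower bounds differ by a factor that depends on $\alpha$ alone, with no logarithms. The upper bound is attained by a least-squares sampler that knows neither $\lambda$ nor the noise parameters and takes time $O(d^2)$ per step. A second sampler also chooses its own budget. It has regret $O(d^{(1+\alpha)/(2+\alpha)}n^{1/(2+\alpha)})$ with $O(d^{\alpha/(2+\alpha)}n^{2/(2+\alpha)})$ labels, and this pair is optimal.

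**Keywords** Active learning · Selective sampling · Minimax regret · Linear classification · Low noise

## 1 Introduction

A selective sampler classifies a stream of instances and sees a label only when it asks for it. It is judged on two counts: the number of labels it requests, and its regret, which is the number of mistakes it makes in excess of the Bayes classifier. The basic question is how small the regret can be for a given number of labels.

Cavallanti et al. (2011) studied this question when the conditional mean of the label is linear in the instance, a model in which regularized least squares (RLS) gives efficient algorithms. Their main result (their Theorem 2) exhibits one achievable pair of regret and label bounds. Subsequent papers found better pairs, all with logarithmic factors. In this paper we find the whole optimal trade-off in their model, up to constants.

Our samplers separate two decisions. *Which* labels to request is decided from the instances alone. *How many* to request is either prescribed by a budget or learned from the observed margins.

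### 1.1 Overview of results

Let $\Delta$ be the margin of a random instance with respect to the target vector. Suppose that $\mathbb P(|\Delta|<\varepsilon)\le c\varepsilon^\alpha$, and that the eigenvalues of the instance correlation matrix are at least $\lambda\ge0$. For a budget of $N$ labels define

$$a_t=\Big(\frac d{ct}\Big)^{\frac1{2+\alpha}},\qquad b=\sqrt{\frac dN},\qquad q_t=\frac1{\sqrt{\lambda\min\{t,N\}}},\qquad \varepsilon_t=\min\big\{q_t,\max\{a_t,b\}\big\},\tag{1}$$

with $q_t=\infty$ if $\lambda=0$. Theorem 1 gives a sampler that makes at most $N$ queries in expectation and has regret of order

$$c\sum_{t=1}^n\varepsilon_t^{1+\alpha}.$$

Theorem 2 is the matching lower bound. For fixed $d$, $c$ and $\lambda>0$ the minimax regret is therefore of order

$$nN^{-(1+\alpha)/2}+\sum_{t\le n}t^{-(1+\alpha)/2}.$$

In particular, when $\alpha>1$, order $n^{2/(1+\alpha)}$ labels are necessary and sufficient for *bounded* regret. When $\lambda\ll1/d$ the trade-off has a plateau, on which the budget can grow by a factor $1/(\lambda d)$ without changing the order of the regret.

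Theorem 3 concerns a sampler that is told neither the horizon nor a budget. The table compares it with earlier online samplers that adapt to $\alpha$, treating $c$ as a constant. The first row omits an additive term $(d+\ln n)/\lambda^2$. Note that $1/\lambda\ge d$.

| | Regret | Labels |
|---|---|---|
| Cavallanti et al. (2011), $\lambda$ known | $(\lambda^{-1}\ln n)^{\frac{1+\alpha}{3+\alpha}}\,n^{\frac2{3+\alpha}}$ | $(\lambda^{-1}\ln n)^{\frac\alpha{2+\alpha}}\,n^{\frac2{2+\alpha}}$ |
| Dekel et al. (2012) | $(d\ln n)^{\frac{1+\alpha}{2+\alpha}}\,n^{\frac1{2+\alpha}}$ | $(d\ln n)^{\frac{2\alpha}{2+\alpha}}\,n^{\frac2{2+\alpha}}$ |
| Theorem 3 | $d^{\frac{1+\alpha}{2+\alpha}}\,n^{\frac1{2+\alpha}}$ | $d^{\frac\alpha{2+\alpha}}\,n^{\frac2{2+\alpha}}$ |

The usual analyses have three sources of logarithms, and we replace each of them. The log-determinant bound on the number of queries becomes a recursion with a constant fixed point (Lemma 3). Eigenvalue concentration becomes a dimension-free moment inequality (Lemma 4). Confidence intervals for margins become an exponentially weighted count, which needs no union bound (Lemma 5).

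### 1.2 Related work

The rule of querying when the leverage of an instance exceeds a decreasing threshold is due to Cesa-Bianchi et al. (2009), and Fig. 1 is their rule with a new schedule. Their BBQ algorithm uses the threshold $t^{-\kappa}$ and $O(dn^\kappa\ln n)$ labels. Its analysis was refined by Orabona and Cesa-Bianchi (2011). This line of work reaches the exponents of our bounds for $\lambda=0$, but it loses logarithmic factors, and its query rate is set by $\kappa$ and does not adapt to $\alpha$.

Dekel et al. (2012) combine leverage with margins and obtain the adaptive bounds in the table. Their approach was extended to multiclass problems by Agarwal (2013) and to general regression classes by Sekhari et al. (2023). All these papers allow adversarial instances, which we do not.

Gentile et al. (2022) obtain the dependence on $d$ in the last row of the table, up to factors $\ln^2n$, for the excess risk and label complexity of a pool-based learner. Hanneke et al. (2026) remove the logarithm from the rate for VC classes under Tsybakov noise, using all labels and empirical risk minimization. Cui et al. (2026) optimize query schedules for noise-free Gaussian data in a high-dimensional limit.

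The exponent $(1+\alpha)/2$ appears in active learning lower bounds for models with no linearity constraint on the noise (Castro and Nowak 2008; Hanneke and Yang 2015). Those bounds do not apply to the smaller class considered here. The rates $n^{(1-\alpha)/2}$, $\ln n$ and $O(1)$ are familiar from bandit problems with well-conditioned covariates and no label budget (Goldenshluger and Zeevi 2009; Bastani et al. 2021). We know of no earlier result that gives the trade-off for linear noise up to constants, or that identifies its joint dependence on $N$, $d$ and $\lambda$.

## 2 The selective sampling algorithm

At step $t$ the sampler sees a unit vector $\mathbf x_t\in\mathbb R^d$, predicts $\widehat y_t\in\{-1,+1\}$, and may then query the label $y_t$. For a set $Q$ of stored examples let

$$A=I+\sum_{s\in Q}\mathbf x_s\mathbf x_s^\top,\qquad \mathbf w=A^{-1}\sum_{s\in Q}y_s\mathbf x_s,\qquad r(\mathbf x)=\mathbf x^\top A^{-1}\mathbf x.\tag{2}$$

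Here $\mathbf w$ is the RLS estimate and $r(\mathbf x)\in(0,1]$ is the *leverage* of $\mathbf x$. We set $\mathrm{sgn}(0)=1$. *Block* $j\ge0$ consists of the steps $2^j,\dots,2^{j+1}-1$.

> **Parameters:** thresholds $\theta_0,\theta_1,\ldots\ge0$.
> **Initialization:** $Q=\emptyset$.
>
> For $t=1,2,\dots$, with $j$ the block containing $t$:
> 1. Receive $\mathbf x_t$ and predict $\mathrm{sgn}(\mathbf w^\top\mathbf x_t)$.
> 2. If $r(\mathbf x_t)>\theta_j$, query $y_t$, add $t$ to $Q$ and update (2).

**Fig. 1** The leverage sampler

Given a horizon $n$ and a budget $1\le N\le n$, let $J=\lfloor\log_2n\rfloor$. The *budgeted sampler* is Fig. 1 with

$$\theta_j=\begin{cases}0&\text{if }2^{j+2}\le N,\\ 32\,(J-j+1)^2\,d/N&\text{otherwise,}\end{cases}\qquad j=0,\dots,J.\tag{3}$$

It spends a constant fraction of the budget on the first instances of the stream and keeps the rest for instances of high leverage.

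### 2.1 Computational issues

The Sherman-Morrison formula maintains $A^{-1}$ and $\mathbf w$ with $O(d^2)$ operations per step and $O(d^2)$ memory. The same holds for the adaptive sampler of Sect. 4. Both algorithms are deterministic.

## 3 Probabilistic model, Bayes classifier and minimax regret

We use the model of Cavallanti et al. (2011), except that $\lambda=0$ is allowed.

**Assumption 1** The examples $(\mathbf X_t,Y_t)$ are i.i.d. copies of $(\mathbf X,Y)$, where $\|\mathbf X\|=1$ and $\mathbb E[Y\mid\mathbf X]=\mathbf u^\top\mathbf X$ for a unit vector $\mathbf u$. With $\Delta=\mathbf u^\top\mathbf X$,

$$\mathbb E[\mathbf X\mathbf X^\top]\succeq\lambda I\qquad\text{and}\qquad\mathbb P(|\Delta|<\varepsilon)\le c\varepsilon^\alpha\quad\text{for all }\varepsilon>0.$$

Here $\alpha\ge0$ and $\lambda\ge0$. The assumption forces $c\ge1$ and $\lambda\le1/d$.

The Bayes classifier predicts $\mathrm{sgn}(\Delta)$, and the excess risk of a weight vector is

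$$R(\mathbf w)=\mathbb E_{\mathbf X}\big[|\Delta|\,\mathbb 1\{\mathrm{sgn}(\mathbf w^\top\mathbf X)\ne\mathrm{sgn}(\Delta)\}\big].$$

The *regret* of a sampler after $n$ steps is

$$\sum_{t=1}^n\Big(\mathbb P(\widehat Y_t\ne Y_t)-\mathbb P(\mathrm{sgn}(\mathbf u^\top\mathbf X_t)\ne Y_t)\Big).$$

Fix $d,\lambda,c,\alpha$. Consider all samplers, possibly randomized, that make at most $N$ queries in expectation under every distribution satisfying Assumption 1. We write $R^*(n,N)$ for the infimum of their worst-case regrets over these distributions. Unless stated otherwise, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $\alpha$.

**Theorem 1** *Let Assumption 1 hold and let $1\le N\le n$. The budgeted sampler makes at most $N$ queries in expectation, and its regret is*

$$\lesssim\ c\sum_{t=1}^n\varepsilon_t^{1+\alpha},$$

*with $\varepsilon_t$ as in (1).*

**Theorem 2** *Let $d\ge4$, $\alpha>0$, $c\ge8^\alpha$ and $0\le\lambda\le1/(128d)$, and put $\bar\varepsilon=\min\{d^{-1/2},c^{-1/\alpha}\}$. For all $1\le N\le n$,*

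$$R^*(n,N)\ \gtrsim\ c\sum_{t=1}^n\min\{\varepsilon_t,\bar\varepsilon\}^{1+\alpha}.$$

The conditions on $c$ and $\lambda$ differ only by constant factors from the necessary ones, $c\ge1$ and $\lambda\le1/d$. The next three remarks assume the hypotheses of Theorem 2.

**Remark 1** Suppose $N\ge d/\bar\varepsilon^2$, so that $b\le\bar\varepsilon$. The two sums can then differ only at steps $t<d/(c\bar\varepsilon^{2+\alpha})$, where $\varepsilon_t\le a_t$. These steps contribute at most $(2+\alpha)d/\bar\varepsilon$ to $c\sum_t\varepsilon_t^{1+\alpha}$. Hence the bounds match up to a factor depending on $\alpha$ and an additive term independent of $n$, $N$ and $\lambda$. For constant $c$, the condition asks for $N$ of order at least $d^2$, and the additive term is $O(d^{3/2})$.

**Remark 2** We always have $\varepsilon_n\le\varepsilon_t\le\varepsilon_n(n/t)^{1/2}$, and for $\lambda=0$ the exponent $1/2$ improves to $1/(2+\alpha)$. So if $\alpha<1$ or $\lambda=0$, and if $\varepsilon_n\le\bar\varepsilon$, then $R^*\asymp cn\varepsilon_n^{1+\alpha}$ with no additive term. With $N_1=d^{\alpha/(2+\alpha)}(cn)^{2/(2+\alpha)}$ this reads

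$$R^*(n,N)\asymp\begin{cases}cn\,(d/N)^{\frac{1+\alpha}2}&\text{if }N\le N_1,\\[2pt] d^{\frac{1+\alpha}{2+\alpha}}(cn)^{\frac1{2+\alpha}}&\text{if }N_1\le N\le N_1/(\lambda d),\\[2pt] cn\,(\lambda N)^{-\frac{1+\alpha}2}&\text{if }N\ge N_1/(\lambda d).\end{cases}$$

In the first phase labels are the scarce resource. In the second, the stream contains too few highly informative instances to use up the budget. In the third, the budget is large enough for weakly informative instances to help.

**Remark 3** Let the hidden constants also depend on $d$, $c$ and $\lambda>0$. Then $\varepsilon_t$ and $\min\{\varepsilon_t,\bar\varepsilon\}$ both have order $\min\{t,N\}^{-1/2}$. For all $1\le N\le n$ we get

$$R^*(n,N)\asymp nN^{-\frac{1+\alpha}2}+\begin{cases}n^{(1-\alpha)/2}&\text{if }\alpha<1,\\1+\ln n&\text{if }\alpha=1,\\1&\text{if }\alpha>1.\end{cases}$$

The proof shows that querying an initial segment of the stream already attains this order. What selection contributes is the replacement of $1/\lambda$ by $d$ in the first phase of Remark 2, together with guarantees that survive at $\lambda=0$.

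## 4 Adaptive sampling

A sensible budget, such as $N_1$, depends on the unknown noise parameters. Cavallanti et al. (2011) had the idea of letting the frequency of small margins set the sampling rate. We keep this idea but count small margins softly, so that no confidence level has to be chosen.

The sampler of Fig. 2 maintains a target accuracy $\sigma_k$, which costs about $d/\sigma_k^2$ labels. It halves $\sigma_k$ when too many margins are of order $\sigma_k$ or less. The parameter $\gamma$ expresses how much the user values labels against mistakes. It is unrelated to the distribution.

> **Parameter:** $\gamma\ge2$.
> **Initialization:** $\sigma_0=1$, $\mathbf w_{-1}=\mathbf 0$.
>
> For epochs $k=0,1,\dots$, let $m_k=2^k$. Predict with $\mathbf w_{k-1}$ throughout the epoch, and do the following:
> 1. On the next $2m_k-1$ steps, query according to a fresh copy of Fig. 1 with $\theta_j=2^{k-j}\sigma_k^2$ for $j=0,\dots,k$. Let $\mathbf w_k$ and $r_k$ be its final estimate and leverage function.
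> 2. On the next $m_k$ steps make no queries, and compute
> $$S_k=\sum_t e^{-|\mathbf w_k^\top\mathbf x_t|/\sigma_k}\,\mathbb 1\{r_k(\mathbf x_t)\le\sigma_k^2\}.$$
> 3. If $S_k>d\sigma_k^{-\gamma}$, set $\sigma_{k+1}=\sigma_k/2$. Otherwise set $\sigma_{k+1}=\sigma_k$.

**Fig. 2** The adaptive sampler

**Theorem 3** *Let Assumption 1 hold with unknown $c$, $\alpha\ge0$ and $\lambda\ge0$. For any $n\ge1$ put $s=(d/(cn))^{1/(\gamma+\alpha)}$. After $n$ steps, the adaptive sampler has regret at most $C\,cn\,s^{1+\alpha}$ and has made at most $C\,d/s^2$ queries in expectation, where $C$ depends only on $\alpha$ and $\gamma$. For $\gamma=2$ these two bounds are*

$$C\,d^{\frac{1+\alpha}{2+\alpha}}(cn)^{\frac1{2+\alpha}}\qquad\text{and}\qquad C\,d^{\frac\alpha{2+\alpha}}(cn)^{\frac2{2+\alpha}}.$$

**Remark 4** Every value of $\gamma$ gives a point on the optimal trade-off. A budget $N\le Cd/s^2$ implies $\varepsilon_t\ge b\ge s/\sqrt C$. Under the hypotheses of Theorem 2, and once $s\le\bar\varepsilon$, any sampler with this budget therefore has worst-case regret of order at least $cns^{1+\alpha}$. This holds even if the sampler knows $n$, $c$, $\alpha$ and $\lambda$, so adaptation costs only a constant factor.

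**Remark 5** With $\gamma=2$ we keep the label exponent in Theorem 2 of Cavallanti et al. (2011) and lower the regret exponent from $2/(3+\alpha)$ to $1/(2+\alpha)$. With $\gamma=3$ we keep their regret exponent and lower the label exponent from $2/(2+\alpha)$ to $2/(3+\alpha)$. In both cases the logarithms, the dependence on $\lambda$, and the initial stage of order $d/\lambda^2$ queries all disappear.

## 5 Analysis

Throughout this section $\mathbf X$ is an instance independent of the stream, and $\Delta=\mathbf u^\top\mathbf X$. For $\sigma>0$ define the nondecreasing function

$$F(\sigma)=\mathbb E\,e^{-|\Delta|/\sigma}=\int_0^\infty e^{-z}\,\mathbb P(|\Delta|<\sigma z)\,dz\le\Gamma(1+\alpha)\,c\sigma^\alpha,\tag{4}$$

and set $F(0)=0$.

### 5.1 Proof of Theorem 1

In Lemmas 1 and 2, $\mathbf w$ and $r$ are given by (2) for a set $Q$ that is determined by the instances alone, as in Fig. 1. The first lemma restates the standard bias and variance bounds for RLS (see Cesa-Bianchi et al. 2009).

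**Lemma 1** *Conditionally on the instances, for every unit vector $\mathbf x$ and every $\sigma\ge\sqrt{r(\mathbf x)}$,*

$$\mathbb E\exp\big(2|\mathbf w^\top\mathbf x-\mathbf u^\top\mathbf x|/\sigma\big)\le110.$$

*Proof* We have

$$\mathbf w^\top\mathbf x-\mathbf u^\top\mathbf x=-\mathbf u^\top A^{-1}\mathbf x+\xi,\qquad \xi=\sum_{s\in Q}(\mathbf x^\top A^{-1}\mathbf X_s)(Y_s-\mathbf u^\top\mathbf X_s).$$

Since $A\succeq I$, the first term has absolute value at most $\sqrt{r(\mathbf x)}$. Given the instances, the variables $Y_s-\mathbf u^\top\mathbf X_s$ are independent and centered, and each has range of length 2. The squares of their coefficients sum to at most $r(\mathbf x)$. Hoeffding's lemma gives $\mathbb Ee^{\pm2\xi/\sigma}\le e^2$, so the expectation in the statement is at most $2e^4<110$. □

**Lemma 2** *(a) For all $\sigma\ge0$ and $\eta>0$,*

$$\mathbb ER(\mathbf w)\le110\Big(\sigma F(\sigma)+c\eta^{1+\alpha}+\frac1\eta\,\mathbb E\big[r(\mathbf X)\mathbb 1\{r(\mathbf X)>\sigma^2\}\big]\Big).$$

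*(b) Let $p=1+\alpha/2$. If $\mathbb E[r(\mathbf x)^p]\le\sigma^{2p}$ for every unit vector $\mathbf x$, then $\mathbb ER(\mathbf w)\lesssim c\sigma^{1+\alpha}$.*

*Proof* A sign error requires $|\mathbf w^\top\mathbf X-\Delta|\ge|\Delta|$. By Lemma 1 and Markov's inequality,

$$\mathbb ER(\mathbf w)\le110\,\mathbb E\Big[|\Delta|\,e^{-2|\Delta|/\sqrt{r(\mathbf X)}}\Big].\tag{5}$$

(a) We bound the integrand in three cases, using $z\le e^z$. If $r(\mathbf X)\le\sigma^2$, it is at most $\sigma e^{-|\Delta|/\sigma}$. If $|\Delta|<\eta$, an event of probability at most $c\eta^\alpha$, it is at most $\eta$. Otherwise it is at most $r(\mathbf X)/|\Delta|\le r(\mathbf X)/\eta$.

(b) Condition on $\mathbf X$ and use $e^{-2z}\lesssim\min\{1,z^{-2p}\}$. The right side of (5) is then

$$\lesssim\mathbb E\big[|\Delta|\min\{1,(\sigma/|\Delta|)^{2+\alpha}\}\big].$$

Split the range of $|\Delta|$ at the points $2^i\sigma$, as in Audibert and Tsybakov (2007). The last expectation is at most

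$$c\sigma^{1+\alpha}+\sum_{i\ge0}c(2^{i+1}\sigma)^\alpha\,\sigma2^{-i(1+\alpha)}=(1+2^{1+\alpha})\,c\sigma^{1+\alpha}.\qquad\square$$

The next lemma is the key to the label bounds. An optimal design with $N$ freely chosen points has leverage at most $d/N$ everywhere (Kiefer and Wolfowitz 1960). The lemma shows that thresholding an i.i.d. stream pays the same order of labels per block, and that little leverage remains above the threshold.

**Lemma 3** *Run Fig. 1 on blocks $0,\dots,J$ with deterministic thresholds satisfying $\theta_{j-1}\le4\theta_j$. Let $K_j$ be the number of queries in block $j$, and let $B_{j+1}$ be the matrix $A$ at the end of that block. Put $\phi_j(z)=z\,\mathbb 1\{z>\theta_j\}$ and $H_j=\mathbb E\,\phi_j(\mathbf X^\top B_{j+1}^{-1}\mathbf X)$. Then, for $0\le j\le J$,*

$$\theta_j\,\mathbb EK_j\le8d\qquad\text{and}\qquad H_j\le8d\,2^{-j}.$$

*Proof* Let $L_t$ be the leverage of $\mathbf X_t$ when it arrives, and let $D_j$ be the sum of $\phi_j(L_t)$ over block $j$. Clearly $\theta_jK_j\le D_j$.

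At each step $t$ of block $j$, the current matrix $A$ is independent of $\mathbf X_t$ and satisfies $A\preceq B_{j+1}$. Since $\phi_j$ is nondecreasing,

$$\mathbb E\phi_j(L_t)=\mathbb E\phi_j(\mathbf X^\top A^{-1}\mathbf X)\ge H_j.$$

Summing over the block gives

$$2^jH_j\le\mathbb ED_j.\tag{6}$$

It therefore suffices to prove that $\delta_j:=\mathbb ED_j/d\le8$. We have $\delta_0\le1$.

Let $j\ge1$, and let $T_j$ be the sum of $\mathbf X_t^\top B_j^{-1}\mathbf X_t$ over the queried steps of block $j$. A query at step $t$ multiplies $\det A$ by $1+L_t$, and $z\le2\ln(1+z)$ on $[0,1]$. Also $\mathrm{tr}(B_j^{-1}B_{j+1})=d+T_j$. By the inequality of arithmetic and geometric means,

$$D_j\le2\ln\det(B_j^{-1}B_{j+1})\le2d\ln(1+T_j/d).\tag{7}$$

Next we bound $T_j$ in terms of $D_j$ itself. Since $z\le\theta_{j-1}+\phi_{j-1}(z)$,

$$T_j\le\theta_{j-1}K_j+\sum_{t=2^j}^{2^{j+1}-1}\phi_{j-1}(\mathbf X_t^\top B_j^{-1}\mathbf X_t).$$

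The first term is at most $4D_j$. The instances of block $j$ are independent of $B_j$, so the sum has expectation $2^jH_{j-1}$. By (6) this is at most $2\,\mathbb ED_{j-1}$. Jensen's inequality applied to (7) now yields

$$\delta_j\le2\ln(1+4\delta_j+2\delta_{j-1}).$$

If $\delta_{j-1}\le8<\delta_j$, then $\delta_j\le2\ln(1+6\delta_j)$. This is impossible, because $z-2\ln(1+6z)$ is increasing for $z\ge8$ and $2\ln49<8$. The claim follows by induction. □

The last ingredient exploits $\lambda$ without requiring a minimum sample size. It is proved in the Appendix.

**Lemma 4** *Let $V_m=I+\sum_{t\le m}\mathbf X_t\mathbf X_t^\top$. For every $m\ge0$, $p\ge1$ and unit vector $\mathbf x$,*

$$\big(\mathbb E[(\mathbf x^\top V_m^{-1}\mathbf x)^p]\big)^{1/p}\le\Big(1+\frac{\lambda m}{2p}\Big)^{-1}.$$

We can now prove Theorem 1. The thresholds (3) satisfy $\theta_{j-1}\le4\theta_j$. To apply Lemma 3 we let the stream continue to the end of block $J$.

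*Labels.* The blocks with zero threshold cover the first $m_0\ge0$ steps, where $m_0\le N/2$ and $m_0+1>N/4$. By Lemma 3, the expected number of queries in the other blocks is at most

$$\sum_{j\le J}\frac N{4(J-j+1)^2}<\frac N2.$$

*Regret.* Let $\ell_t$ be the regret at a step $t$ of block $j$. We bound it in two ways.

If $j\ge1$, the current matrix dominates $B_j$. Apply Lemma 2(a) with $\sigma^2=\theta_{j-1}$ and $\eta=a_t$. The expectation appearing there is at most $H_{j-1}\le32d/t$. Using (4) and $d/(ta_t)=ca_t^{1+\alpha}$, we get

$$\ell_t\lesssim c\big((J-j+2)\,b\big)^{1+\alpha}+ca_t^{1+\alpha}.\tag{8}$$

This also holds for $t=1$, because $ca_1^{1+\alpha}\ge1$.

If $\lambda>0$, let $m=\min\{t-1,m_0\}$, so that $m+1\ge\min\{t,N\}/4$. The current matrix dominates $V_m$. With $p=1+\alpha/2$, the bound of Lemma 4 is at most $2p/(\lambda(m+1))\le8p\,q_t^2$. Lemma 2(b) gives

$$\ell_t\lesssim cq_t^{1+\alpha}.\tag{9}$$

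Take the better of (8) and (9) and sum over $t$. Since $\sum_{j\le J}2^j(J-j+2)^{1+\alpha}\lesssim n$,

$$\sum_{t=1}^n\ell_t\lesssim cnb^{1+\alpha}+c\sum_{t=1}^n\min\{a_t,q_t\}^{1+\alpha}.$$

Finally, $\min\{a_t,q_t\}\le\varepsilon_t$ by definition. Also $b\le\varepsilon_t$, because $\lambda\le1/d$ implies $b\le q_t$. □

### 5.2 Proof of Theorem 2

We use Assouad's method together with the Bretagnolle-Huber inequality. The latter states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for all probability measures $P,P'$ and all events $E$ (see Tsybakov 2009, Chap. 2). Write $\widetilde\varepsilon_t=\min\{\varepsilon_t,\bar\varepsilon\}$ and fix a sampler with budget $N$.

*The distributions.* Let $d'=d-3\ge d/4$, and let $\mathbf e_0,\dots,\mathbf e_{d'+2}$ be an orthonormal basis. Fix $0<h\le\bar\varepsilon/4\le1/8$ and put $\nu=ch^\alpha/2\le1/2$. For $v\in[-h,h]^{d'}$ we have $\|v\|^2\le1/16$, and we define the unit vector

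$$\mathbf u(v)=\tfrac12\mathbf e_0+\sum_{i=1}^{d'}v_i\mathbf e_i+\sqrt{\tfrac34-\|v\|^2}\;\mathbf e_{d'+1}.$$

The law of the instances does not depend on $v$. With probability $1-\nu$ the instance is *common*:

$$\mathbf X=\tfrac12\xi_0\mathbf e_0+\sqrt{2\lambda}\sum_{i=1}^{d'+1}\xi_i\mathbf e_i+\sqrt{\tfrac34-2\lambda(d'+1)}\;\xi_{d'+2}\mathbf e_{d'+2},$$

where the $\xi_i$ are independent uniform signs. For each $1\le i\le d'$, with probability $\nu/d'$ the instance is *rare of type $i$*:

$$\mathbf X=\frac{\mathbf e_i-2Z\mathbf e_0}{\sqrt{1+4Z^2}},\qquad\text{so that}\qquad\Delta=\frac{v_i-Z}{\sqrt{1+4Z^2}}.$$

Here $Z\in[-h,h]$ is a random variable specified below. The denominator lies in $[1,5/4]$.

The correlation matrix of a common instance is diagonal with entries at least $2\lambda$, so $\mathbb E[\mathbf X\mathbf X^\top]\succeq\lambda I$. Since $\sqrt{2\lambda d}\le1/8$, common instances have $1/8\le|\Delta|\le3/8$. As $c\ge8^\alpha$, the low noise condition needs checking only for $\varepsilon\le1/8$, where only rare instances matter.

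*A two-point bound.* Let $v$ and $v'$ differ in coordinate $i$ alone, by an amount $\delta>0$. The coefficients of $\mathbf e_{d'+1}$ in $\mathbf u(v)$ and $\mathbf u(v')$ then differ by at most $2h\delta\le\delta$. So the squared difference of the two margins is at most $8\lambda\delta^2$ on common instances, at most $\delta^2$ on rare instances of type $i$, and zero on all others.

Two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ have KL divergence at most $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$. By the chain rule, the divergence between the laws of the sampler's history before step $t$ is at most

$$\kappa_i(v)=\tfrac43\delta^2\big(8\lambda\min\{t,N\}+M_i(v)\big).\tag{10}$$

Here $M_i(v)$ is the expected number, under $v$, of queries on rare instances of type $i$ before step $t$. It satisfies $M_i(v)\le t\nu/d'$ and $\sum_iM_i(v)\le N$.

Let $\ell_{t,i}(v)$ be the part of the regret at step $t$ that comes from rare instances of type $i$. Suppose that, with probability at least $\pi$ over $Z$, the margins of such an instance under $v$ and $v'$ have opposite signs and absolute values at least $\beta$. Applying the Bretagnolle-Huber inequality for each such value of $Z$ gives

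$$\ell_{t,i}(v)+\ell_{t,i}(v')\ge\frac{\nu\pi\beta}{2d'}\,e^{-\kappa_i(v)}.\tag{11}$$

*One scale.* Fix $T\le n$. Take $h=\widetilde\varepsilon_T/4$, $Z=0$, and $v$ uniform on $\{-h,h\}^{d'}$. Rare instances have $|\Delta|=h$ and total mass $\nu\le ch^\alpha$, so Assumption 1 holds.

Let $v'$ be $v$ with coordinate $i$ negated. Then $\delta=2h$, $\pi=1$ and $\beta=h$. From $4h\le q_T$ we get $h^2\lambda\min\{T,N\}\le1/16$. From $4h\le\max\{a_T,b\}$ we get $h^2\min\{T\nu,N\}\le d/16$. Hence, for $t\le T$,

$$\frac1{d'}\sum_i\kappa_i(v)\le\frac{16}3h^2\Big(8\lambda\min\{T,N\}+\frac4d\min\{T\nu,N\}\Big)\le4.$$

Sum (11) over $i$, apply Jensen's inequality, and average over $v$. The average regret at each step $t\le T$ is at least $e^{-4}\nu h/4$. Therefore

$$R^*(n,N)\gtrsim\max_{T\le n}\;cT\,\widetilde\varepsilon_T^{\,1+\alpha}.\tag{12}$$

*All scales at once, for $\alpha=1$ and $\lambda>0$.* Take $h=\frac14\min\{\bar\varepsilon,\lambda d/c\}$, $Z$ uniform on $[-h,h]$, and $v$ uniform on $[-h,h]^{d'}$. Rare instances with $|\Delta|<\varepsilon$ have mass at most $5\nu\varepsilon/(4h)\le c\varepsilon$, so Assumption 1 holds. Let

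$$\mathcal T=\{t\le n:(\lambda t)^{-1/2}\le4h\}.$$

For $t\in\mathcal T$ put $\delta=(\lambda t)^{-1/2}/4\le h$. On the event $v_i\le h-\delta$, which has probability at least $1/2$, let $v'$ be $v$ with $\delta$ added to coordinate $i$. Since $\nu/d'\le\lambda/2$, (10) gives $\kappa_i(v)\le1$. The event $Z\in[v_i+\delta/4,v_i+3\delta/4]$ shows that (11) holds with $\pi=\delta/(4h)$ and $\beta=\delta/5$.

Integrate (11) over $\{v_i\le h-\delta\}$. Translation preserves volume, so the left side integrates to at most twice the average of $\ell_{t,i}$. Summing over $i$, the average regret at step $t$ is $\gtrsim\nu\delta^2/h\gtrsim c/(\lambda t)$. The prior is the same for all $t$, and so

$$R^*(n,N)\gtrsim\sum_{t\in\mathcal T}\frac c{\lambda t}.\tag{13}$$

*Conclusion.* Partition the steps into five groups, according to whether $\widetilde\varepsilon_t$ equals $\bar\varepsilon$, $b$, $(\lambda N)^{-1/2}$, $a_t$, or $(\lambda t)^{-1/2}$ with $t\le N$. Ties are broken arbitrarily. Within a group, $t\widetilde\varepsilon_t^{\,1+\alpha}$ is proportional to $t^\omega$. The exponent $\omega$ is $1$ in the first three groups, $1/(2+\alpha)$ in the fourth, and $(1-\alpha)/2$ in the fifth.

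For a nonempty finite set $G$ of positive integers and $0\ne\omega\le1$, comparison with an integral gives

$$\sum_{t\in G}t^{\omega-1}\le(1+1/|\omega|)\max_{t\in G}t^\omega.$$

By (12), each group with $\omega\ne0$ thus contributes $\lesssim R^*(n,N)$ to $c\sum_t\widetilde\varepsilon_t^{\,1+\alpha}$.

Only the fifth group with $\alpha=1$ remains. A step in this group has $(\lambda t)^{-1/2}\le\bar\varepsilon$ and $b<(\lambda t)^{-1/2}\le\max\{a_t,b\}$. Hence $(\lambda t)^{-1/2}\le a_t=(d/(ct))^{1/3}$, which rearranges to $(\lambda t)^{-1/2}\le\lambda d/c$. The group is therefore contained in $\mathcal T$, and (13) covers it. □

### 5.3 Proof of Theorem 3

In this subsection the hidden constants may also depend on $\gamma$. Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on everything before epoch $k$. This fixes $\sigma_k$, so Lemmas 1–3 apply conditionally to that epoch. By Lemma 3, the conditional expected number of queries in the epoch is at most $16d/\sigma_k^2$, and

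$$\mathbb E_k\big[r_k(\mathbf X)\mathbb 1\{r_k(\mathbf X)>\sigma_k^2\}\big]\le8d/m_k.\tag{14}$$

Put $g_k=d\sigma_k^{-\gamma}\ge1$. The next lemma says that step 3 of Fig. 2 behaves like a comparison between $g_k$ and the unobservable quantity $m_kF(\sigma_k)$.

**Lemma 5** *For every $k\ge0$,*

$$g_k\,\mathbb P_k(S_k>g_k)\le110\,m_kF(\sigma_k)\qquad\text{and}\qquad m_kF(\sigma_k)\,\mathbb P_k(S_k\le g_k)\le448\,g_k.$$

*Proof* We drop the index $k$. Let $\mathcal G$ be the $\sigma$-algebra generated by the past epochs and by the instances of step 1. The set $G=\{\mathbf x:r(\mathbf x)\le\sigma^2\}$ is determined by $\mathcal G$. With $\widehat\Delta=\mathbf w^\top\mathbf X$ and $\mathbb 1_G=\mathbb 1\{\mathbf X\in G\}$, define

$$f=\mathbb E_{\mathbf X}\big[e^{-|\Delta|/\sigma}\mathbb 1_G\big],\qquad\widehat f=\mathbb E_{\mathbf X}\big[e^{-|\widehat\Delta|/\sigma}\mathbb 1_G\big],\qquad W=\mathbb E_{\mathbf X}\big[e^{(|\widehat\Delta-\Delta|-|\Delta|)/\sigma}\mathbb 1_G\big].$$

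Then $f$ is $\mathcal G$-measurable, and Lemma 1 gives $\mathbb E[W\mid\mathcal G]\le110f$. The triangle and Cauchy-Schwarz inequalities give

$$\widehat f\le W\qquad\text{and}\qquad f^2\le\widehat f\;\mathbb E_{\mathbf X}\big[e^{(|\widehat\Delta|-2|\Delta|)/\sigma}\mathbb 1_G\big]\le\widehat f\,W.$$

Hence $\mathbb E[\widehat f\mid\mathcal G]\le110f$ and, when $f>0$, $\mathbb E[1/\widehat f\mid\mathcal G]\le110/f$.

Given $\mathcal G$ and the labels of step 1, $S$ is a sum of $m$ i.i.d. variables in $[0,1]$, and its mean is $m\widehat f$. Thus $\mathbb E[S\mid\mathcal G]\le110\,mF(\sigma)$, and Markov's inequality proves the first claim.

For the second claim, suppose $f>0$. Under the same conditioning, the probability of $S\le g$ is at most $4g/(m\widehat f)$. This is trivial if $m\widehat f\le2g$. Otherwise Chebyshev's inequality gives the bound $4/(m\widehat f)$, and $g\ge1$. Averaging over the labels yields

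$$mf\;\mathbb P(S\le g\mid\mathcal G)\le440\,g,$$

which also holds when $f=0$. Finally, $F(\sigma)\le f+\mathbb P_{\mathbf X}(\mathbf X\notin G)$. By (14), the expectation of $m\,\mathbb P_{\mathbf X}(\mathbf X\notin G)$ given the past epochs is at most $8d/\sigma^2\le8g$. Adding the two contributions completes the proof. □

We now prove Theorem 3. Let $s_k=(d/(cm_k))^{1/(\gamma+\alpha)}$, so that $cm_ks_k^{1+\alpha}=ds_k^{1-\gamma}$. The sequences $ds_k^{1-\gamma}$ and $ds_k^{-2}$ grow geometrically, with ratios depending only on $\alpha$ and $\gamma$. An epoch $k$ that starts by time $n$ has $m_k\le n$, and hence $s_k\ge s$. It is therefore enough to show that epoch $k$ has regret $\lesssim ds_k^{1-\gamma}$ and expected number of queries $\lesssim ds_k^{-2}$.

*Regret.* Let $U_k=m_k\sigma_kF(\sigma_k)$. If $\sigma_k$ is halved, then $U_{k+1}\le U_k$ because $F$ is nondecreasing. Otherwise $U_{k+1}=2U_k$. By (4) and Lemma 5,

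$$\mathbb E_kU_{k+1}-U_k\le U_k\,\mathbb P_k(S_k\le g_k)\lesssim\min\big\{cm_k\sigma_k^{1+\alpha},\,d\sigma_k^{1-\gamma}\big\}\le ds_k^{1-\gamma}.$$

The last step holds because the first entry of the minimum increases with $\sigma_k$, the second decreases, and they agree at $s_k$. Since $U_0\le1\le ds_0^{1-\gamma}$, summing gives $\mathbb EU_k\lesssim ds_k^{1-\gamma}$.

Epoch $k+1$ has fewer than $6m_k$ steps, so its regret is at most $6m_k\mathbb ER(\mathbf w_k)$. Suppose $s_k\le1$. Then Lemma 2(a) with $\sigma=\sigma_k$ and $\eta=s_k$, together with (14), gives

$$m_k\mathbb ER(\mathbf w_k)\lesssim\mathbb EU_k+cm_ks_k^{1+\alpha}+d/s_k\lesssim ds_k^{1-\gamma},$$

where we used $\gamma\ge2$. If $s_k>1$, the same bound follows from $m_k\le cm_ks_k^{1+\alpha}$. Epoch 0 has two steps, so its regret is at most $2\le2ds_0^{1-\gamma}$.

*Labels.* Let $\Lambda_k=d/\sigma_k^2$. This quantity is multiplied by 4 when $\sigma_k$ is halved and is unchanged otherwise. By (4) and Lemma 5,

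$$\mathbb E_k\Lambda_{k+1}-\Lambda_k=3\Lambda_k\,\mathbb P_k(S_k>g_k)\lesssim\min\big\{d\sigma_k^{-2},\,cm_k\sigma_k^{\gamma+\alpha-2}\big\}\le ds_k^{-2}.$$

Here the first entry decreases with $\sigma_k$, the second is nondecreasing, and they again agree at $s_k$. Hence $\mathbb E\Lambda_k\lesssim d+ds_k^{-2}$. The expected number of queries in epoch $k$ is at most

$$\min\{2m_k,16\,\mathbb E\Lambda_k\}\lesssim\min\{m_k,d\}+ds_k^{-2}.$$

With $\beta=2/(\gamma+\alpha)\le1$ we have $ds_k^{-2}=d^{1-\beta}(cm_k)^\beta\ge\min\{m_k,d\}$, so the first term is absorbed by the second. □

## 6 Conclusions and open problems

We have found the order of the minimax regret under a label budget for i.i.d. streams with linear label noise, and attained it with RLS in quadratic time per step. Cavallanti et al. (2011) asked whether their initial stage of queries could be removed, and whether a query rule based only on instances could match their guarantees. Theorem 3 improves their bounds with no such stage. Theorems 1 and 2 show that an instance-based rule is minimax optimal once the budget is given. We have not analyzed the margin-based sampler used in their experiments.

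Two questions remain.

1. Our bounds do not match when $\varepsilon_t>\bar\varepsilon$. Above the scale $d^{-1/2}$, the constraint $\|\mathbf u\|=1$ rules out the hypercube of Sect. 5.2. What is the trade-off, up to constants, in this regime and in infinite dimension?
2. Our constants depend on $\alpha$, so the theorems do not pass to the hard margin limit $\alpha\to\infty$. What is the exact order of the trade-off there?

## Appendix

We prove Lemma 4. The contraction step resembles the analysis of the randomized Kaczmarz method (Strohmer and Vershynin 2009).

For $V\succ0$, vectors $\mathbf x,\mathbf z$ and any real $\beta$,

$$\mathbf x^\top(V+\mathbf z\mathbf z^\top)^{-1}\mathbf x\le\beta^2+(\mathbf x-\beta\mathbf z)^\top V^{-1}(\mathbf x-\beta\mathbf z).\tag{15}$$

Indeed, the left side is the maximum over $\mathbf v$ of

$$\big[2\beta\,\mathbf v^\top\mathbf z-(\mathbf v^\top\mathbf z)^2\big]+\big[2\mathbf v^\top(\mathbf x-\beta\mathbf z)-\mathbf v^\top V\mathbf v\big],$$

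and maximizing the two brackets separately gives (15).

Let $\rho_m$ be the supremum, over unit vectors $\mathbf x$, of the $L^p$ norm of $\mathbf x^\top V_m^{-1}\mathbf x$. Then $\rho_0=1$ and $0<\rho_m\le1$. Fix $m\ge1$ and a unit vector $\mathbf x$, and write $\rho=\rho_{m-1}$ and $\zeta=\mathbf x^\top\mathbf X_m$. Apply (15) with $V=V_{m-1}$, $\mathbf z=\mathbf X_m$ and $\beta=\rho\zeta/(1+\rho)$.

The matrix $V_{m-1}$ is independent of $\mathbf X_m$. By Minkowski's inequality, the $L^p$ norm of $\mathbf x^\top V_m^{-1}\mathbf x$ conditional on $\mathbf X_m$ is at most

$$\beta^2+\rho\,\|\mathbf x-\beta\mathbf X_m\|^2=\rho-\frac{\rho^2\zeta^2}{1+\rho}\le\rho\Big(1-\frac{\rho\zeta^2}2\Big).$$

Raise this to the power $p$, use $(1-z)^p\le1-z$ on $[0,1]$, and take expectations. Since $\mathbb E\zeta^2\ge\lambda$, we obtain

$$\rho_m\le\rho\Big(1-\frac{\rho\lambda}2\Big)^{1/p}\le\rho\Big(1-\frac{\rho\lambda}{2p}\Big).$$

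Hence $1/\rho_m\ge1/\rho_{m-1}+\lambda/(2p)$, and the lemma follows by induction. □

## References

Agarwal, A. (2013). Selective sampling algorithms for cost-sensitive multiclass prediction. In *Proceedings of ICML*.

Audibert, J.-Y., & Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35(2), 608–633.

Bastani, H., Bayati, M., & Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67(3), 1329–1349.

Castro, R., & Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5), 2339–2353.

Cavallanti, G., Cesa-Bianchi, N., & Gentile, C. (2011). Learning noisy linear classifiers via adaptive and selective sampling. *Machine Learning*, 83, 71–102.

Cesa-Bianchi, N., Gentile, C., & Orabona, F. (2009). Robust bounds for classification via selective sampling. In *Proceedings of ICML*.

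Cui, H., Mignacco, F., & Mori, F. (2026). Towards optimal selection schedules for online active learning. arXiv:2610.23477.

Dekel, O., Gentile, C., & Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, 13, 2655–2697.

Gentile, C., Wang, Z., & Zhang, T. (2022). Fast rates in pool-based batch active learning. arXiv:2202.05448.

Goldenshluger, A., & Zeevi, A. (2009). Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 19(4), 1603–1633.

Hanneke, S., Wang, H., & Xu, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 3487–3602.

Kiefer, J., & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 363–366.

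Orabona, F., & Cesa-Bianchi, N. (2011). Better algorithms for selective sampling. In *Proceedings of ICML* (pp. 433–440).

Sekhari, A., Sridharan, K., Sun, W., & Wu, R. (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.

Strohmer, T., & Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15, 262–278.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
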